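\documentclass[onecolumn, 10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SA}{\mathrm{SA}}
\newcommand{\SOS}{\mathrm{SOS}}
\newcommand{\muc}{\mu_{\mathrm{c}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\Fq}{\mathbb{F}_q}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\supp}{supp}

\title{Sherali--Adams and Sum-of-Squares Relaxations for Goldreich's Generators with Known Input Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a randomly generated Goldreich's generator with $n$ input variables, $u$ of which are known, and $m=\mu n^{r-1}/u^{r-2}$ local functions of locality $k$, all $(r-1)$-wise independent for some $r\ge3$.
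Mori, Koshiba, Watanabe and Yamamoto found the threshold $\muc(k,r)$ below which the basic linear programming relaxation determines fewer than $u/(r-2)$ further variables.
We show that for $u\in\omega(\sqrt n)\cap o(n)$ the same constant governs far stronger relaxations.
If $\mu=(1-\eta)\muc(k,r)$ for a constant $\eta\in(0,1)$, their conclusion holds for the Sherali--Adams relaxation of level $\Omega(\eta^{3/2}u^2/n)$ and for the sum-of-squares relaxation of degree $\Omega_\eta(u^2/(n\log(n/u)))$, over every alphabet and with probability $1-e^{-\Omega(u)}$.
The first bound is optimal up to a constant factor for $\eta\le1/2$: when the local functions are parity-check maps of linear MDS codes of dimension $r-1$, both hierarchies start to determine almost all variables at level $\Theta(\eta^{3/2}u^2/n)$.
The proofs combine the peeling algorithm with a count of subgraphs of small treewidth.
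\end{abstract}

\section{Introduction}
In Goldreich's generator~\cite{goldreich}, each output symbol is a fixed function of $k$ input symbols, selected by a bipartite graph.
It is a standard candidate for a one-way function and for a pseudorandom generator in $\mathsf{NC}^0$~\cite{mst}.
When the graph is random, inverting the generator is a planted constraint satisfaction problem (CSP), and much of the evidence for its hardness consists of lower bounds for convex relaxations.

Let $n$ be the input length and $m$ the number of local functions, and assume that these are $(r-1)$-wise independent.
When no input variable is known, the critical order of $m$ for relaxations of level $d$ is $n^{r/2}/d^{r/2-1}$.
Lower bounds for the Sherali--Adams hierarchy were given in~\cite{bgmt}, \cite{ow}.
Following~\cite{grigoriev}, \cite{schoenebeck}, \cite{bck}, Kothari, Mori, O'Donnell and Witmer~\cite{kmow} proved a sum-of-squares lower bound of this order, up to a factor $\log(m/n)$ in the degree.
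Algorithms reach this order up to a logarithmic factor in~\cite{bhlm}, and up to a constant factor for XOR constraints in~\cite{sh}.
The recent paper~\cite{xordegree} studies the sum-of-squares degree of random XOR instances through derivations in which every equation stays short.
These works concern the order of $m$ rather than its leading constant.

An exact constant is available for the weakest relaxation.
Mori, Koshiba, Watanabe and Yamamoto~\cite{mkwy} assumed that $u$ input variables are known and analyzed the linear programming (LP) relaxation over the local marginal polytope, which we call the basic LP.
For $m=\mu n^{r-1}/u^{r-2}$ they located its threshold at
\begin{equation*}
\muc=\muc(k,r):=\binom{k}{r}^{-1}\frac{(r-2)^{r-2}}{r(r-1)^{r-1}};
\end{equation*}
see also~\cite{mw}.
They remarked that they knew no asymptotically better attack when $u=\omega(\sqrt n)$, and they asked for the threshold constant of a tighter LP.

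In this work, we extend their theorem to the Sherali--Adams and sum-of-squares hierarchies for all $u\in\omega(\sqrt n)\cap o(n)$.
Let $\mu=(1-\eta)\muc$ for a constant $\eta\in(0,1)$.
We prove that the Sherali--Adams relaxation needs level $\Omega(\eta^{3/2}u^2/n)$ to determine $u/(r-2)$ new variables, and that sum-of-squares needs degree $\Omega_\eta(u^2/(n\log(n/u)))$.
For example, if $u=n^{0.9}$, then sum-of-squares of degree $n^{0.79}$ still fails one percent below the threshold of the basic LP.
For linear MDS local functions and $\eta\le1/2$, we prove that the required level is $\Theta(\eta^{3/2}u^2/n)$ in both hierarchies.
Hence neither the scale $u^2/n$ nor the exponent $3/2$ can be improved in general.
The condition $u=\omega(\sqrt n)$ is also necessary.

The lower bound of~\cite{kmow} does not apply here, since it requires pairwise uniform constraints.
After the known values are substituted, linearly many constraints are only $1$-wise uniform, and they form a hypergraph that becomes critical at $\muc$.
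A related phenomenon is known for resolution, where a subcritical set of $2$-clauses does not make random $3$-SAT easy~\cite{abm}.
The other ideas that we borrow are credited where they are used.

\section{Goldreich's generators, hierarchies of relaxations}
\subsection{Generators, $(r-1)$-wise independence and MDS codes}
We use the model of~\cite{mkwy}.
The integers $k\ge r\ge3$ and $q\ge2$ are constants, and $[q]:=\{1,\dotsc,q\}$.
Each $a\in[m]$ has a local function $f_a\colon[q]^k\to[q]^l$ and a $k$-tuple of distinct elements of $[n]$, whose underlying set is $\partial(a)$.
The generator maps $\bm x\in[q]^n$ to $(f_a(\bm x^{(a)}))_{a\in[m]}$, where $\bm x^{(a)}$ lists the variables in the tuple of $a$.

\begin{definition}[Classes of local functions]
A function $f\colon[q]^k\to[q]^l$ is \emph{$(r-1)$-wise independent} if, for uniform $\bm X$, the value $f(\bm X)$ and any $r-1$ coordinates of $\bm X$ are jointly uniform.
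It has \emph{MDS inverse image} if $l=k-r+1$ and any output, together with any values of any $r-1$ coordinates, is realized by exactly one input.
It is \emph{linear} if $[q]$ is identified with a field $\Fq$ and $f(\bm x)=H\bm x$ for a matrix $H$.
\end{definition}

MDS inverse image implies $(r-1)$-wise independence.
A linear function with MDS inverse image is called \emph{linear MDS}.
Such functions are the parity-check maps of linear maximum distance separable codes of dimension $r-1$.
Examples are $x_1+\dotsb+x_r$ for $k=r$, and the parity-check maps of Reed--Solomon codes for $q\ge k$.

\subsection{Sherali--Adams and sum-of-squares relaxations}
Let $\bm x^*$ be the planted input and $\bm y_a:=f_a(\bm x^{*(a)})$.
The attacker knows the generator, the outputs $\bm y_a$, and $x^*_i$ for $i\in U:=[u]$.
We refer to the equation $f_a(\bm x^{(a)})=\bm y_a$ as constraint $a$.
A \emph{polynomial of degree at most $d$} is a sum of real functions, each depending on at most $d$ variables.

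\begin{definition}[Relaxations]
Let $d\ge k$.
A solution of $\SA_d$ is a family of distributions $b_S$ on $[q]^S$, for $S\subseteq[n]$ with $|S|\le d$, such that
\begin{itemize}
\item $b_S$ is the marginal of $b_{S'}$ whenever $S\subseteq S'$;
\item $b_{\partial(a)}$ is supported on assignments satisfying constraint $a$, for all $a\in[m]$;
\item $b_{\{i\}}(x^*_i)=1$ for all $i\in U$.
\end{itemize}
Such a family defines a linear functional $\pE$ on polynomials of degree at most $d$.
It is a solution of $\SOS_d$ if also $\pE[p^2]\ge0$ for all $p$ of degree at most $d/2$.
A relaxation \emph{fixes} a variable $i$ if all its solutions satisfy $b_{\{i\}}(x_i^*)=1$.
\end{definition}

The zero-optimal solutions of the basic LP in~\cite{mkwy} are obtained by keeping only the singletons and the sets $\partial(a)$.
The tighter LP proposed there, over the cluster variation polytope, keeps all subsets of the sets $\partial(a)$.
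Thus $\SA_k$ is at least as strong as both.

\section{Randomly generated instances and main results}
The local functions are given, the $m$ tuples are independent and uniform, and $\bm x^*$ is uniform.
``With high probability'' means with probability $1-o(1)$ as $n\to\infty$.
The following result is our starting point.

\begin{lemma}[\cite{mkwy}, \cite{mw}]\label{lem:old}
Let $u\in\omega(1)\cap o(n)$ and $m=\mu n^{r-1}/u^{r-2}$ for a constant $\mu$.
If $\mu<\muc$ and all local functions are $(r-1)$-wise independent, then with probability $1-e^{-\Omega(u)}$ the basic LP fixes fewer than $u/(r-2)$ variables outside $U$.
If $\mu>\muc$ and all local functions have MDS inverse image, then with high probability it fixes $n-o(n)$ variables.
\end{lemma}

Our main results concern the parameters
\begin{equation}\label{eq:par}
u\in\omega(\sqrt n)\cap o(n),\qquad m=\Bigl\lfloor\mu\frac{n^{r-1}}{u^{r-2}}\Bigr\rfloor,\qquad \mu=(1-\eta)\muc\ \text{ for a constant }\eta\in(0,1).
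\end{equation}
We say that a relaxation \emph{stalls} if there are a set $K\supseteq U$ with $|K\setminus U|<u/(r-2)$ and a solution in which $b_{\{i\}}$ is uniform for every $i\notin K$.

\begin{theorem}\label{thm:sa}
There is $c=c(k,r)>0$ with the following property.
Assume~\eqref{eq:par} and that all local functions are $(r-1)$-wise independent.
If $k\le d\le c\,\eta^{3/2}u^2/n$, then $\SA_d$ stalls with probability $1-e^{-\Omega(u)}$.
If the local functions are also linear, the same holds for $\SOS_d$.
\end{theorem}

\begin{theorem}\label{thm:sos}
Assume~\eqref{eq:par} and that all local functions are $(r-1)$-wise independent.
There is $c'=c'(k,r,\eta)>0$ such that, if $k\le d\le c'u^2/(n\log(n/u))$, then $\SOS_d$ stalls with probability $1-e^{-\Omega(u)}$.
\end{theorem}

\begin{theorem}\label{thm:up}
There is $C=C(k,r,q)$ with the following property.
If all local functions are linear MDS, then with high probability $\SA_d$ fixes $n-o(n)$ variables in each of the following cases:
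\begin{enumerate}
\item[(i)] \eqref{eq:par} holds with $\eta\le1/2$, and $d\ge C\eta^{3/2}u^2/n$;
\item[(ii)] $u\in\omega(1)\cap o(n)$, $8k\le d=o(n)$, and $m\ge Cn^{r/2}/d^{r/2-1}$.
\end{enumerate}
\end{theorem}

The constants in $e^{-\Omega(u)}$ depend on $\eta$.
Adding constraints or raising the level can only enlarge the set of fixed variables.
Together with Lemma~\ref{lem:old}, the theorems therefore give the following thresholds.

\begin{corollary}\label{cor:thr}
Let $u\in\omega(\sqrt n)\cap o(n)$, and let all local functions have MDS inverse image.
Then $\muc$ is the exact threshold between stalling and fixing $n-o(n)$ variables for $\SA_d$ whenever $k\le d=o(u^2/n)$, and for $\SOS_d$ whenever $k\le d=o(u^2/(n\log(n/u)))$.
If the functions are also linear and $d=\lfloor\epsilon u^2/n\rfloor$ for a small constant $\epsilon>0$, then for both hierarchies the transition lies in the range $1-\mu/\muc=\Theta(\epsilon^{2/3})$.
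\end{corollary}

In particular, the cluster variation LP has threshold constant $\muc$ under the assumptions of the corollary.
This answers the question of~\cite{mkwy} for $u=\omega(\sqrt n)$.

Linear generators can of course be inverted by Gaussian elimination, so the role of Theorem~\ref{thm:up} is to show that Theorem~\ref{thm:sa} is tight.
Case~(ii) is a by-product of the proof of case~(i), and its density is the one known from~\cite{sh} for $q=2$.
It shows that if $u=O(\sqrt n)$, then for every $\mu>0$ some constant level succeeds.
We claim no priority for logarithm-free bounds on XOR instances without known variables; see~\cite{sh}, \cite{xordegree}.
Table~\ref{tbl} summarizes the results.

\begin{table}[t]
\renewcommand{\arraystretch}{1.4}
\caption{Level needed to fix $n-o(n)$ variables under~\eqref{eq:par} with $\eta\le1/2$}
\label{tbl}
\centering
\begin{tabular}{c|c|c}
\hline
Local functions & Sherali--Adams & Sum-of-squares\\
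\hline
$(r-1)$-wise independent & $\Omega(\eta^{3/2}u^2/n)$ & $\Omega_\eta(u^2/(n\log(n/u)))$\\
\hline
Linear MDS & $\Theta(\eta^{3/2}u^2/n)$ & $\Theta(\eta^{3/2}u^2/n)$\\
\hline
\end{tabular}
\end{table}

\section{Relaxations, closed sets and residual graphs}
In this section, Theorems~\ref{thm:sa} and~\ref{thm:sos} are reduced to a statement about the random bipartite graph.

\subsection{The residual graph}
\begin{definition}[Closed set]
A set $K\subseteq[n]$ is \emph{closed} if $|\partial(a)\cap K|\ge r-1$ implies $\partial(a)\subseteq K$.
The smallest closed superset of $A$ is denoted by $\cl(A)$.
\end{definition}

Closed sets are the complements of the $(k-r+2)$-stopping sets of~\cite{mkwy}, and the peeling algorithm computes $\cl(A)$.
Fix a closed set $K\supseteq U$.
A constraint $a$ is \emph{residual} if $\partial(a)\not\subseteq K$.
For such $a$, put
\begin{equation*}
V(a):=\partial(a)\setminus K,\qquad k_a:=|V(a)|,\qquad t_a:=r-|\partial(a)\cap K|.
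\end{equation*}
We call $t_a$ the \emph{type} of $a$; it satisfies $2\le t_a\le\min\{r,k_a\}$.
The \emph{residual graph} joins each residual constraint $a$ to the variables in $V(a)$.

Substitute the planted values on $K$, and take the uniform distribution on the assignments of $V(a)$ that satisfy $a$.
Let $\rho_a$ be its density with respect to the uniform distribution on $[q]^{V(a)}$.
If $f_a$ is $(r-1)$-wise independent, as we assume throughout this section, then any $t_a-1$ variables are uniform under $\rho_a$.
It suffices to construct solutions on $[n]\setminus K$ for the residual constraints, since their product with the point mass at $\bm x^*_K$ is a solution of the whole relaxation.

For a set $F$ of residual constraints, let $V(F):=\bigcup_{a\in F}V(a)$ and $\rho_F:=\prod_{a\in F}\rho_a$.
Let $\Gamma(F)$ be the residual graph restricted to $F\cup V(F)$, and let $\tw(F)$ be its treewidth.
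A variable is \emph{shared} in $F$ if its degree $\deg_F(i)$ in $\Gamma(F)$ is at least $2$, and \emph{private} if that degree is $1$.
Let $s_F(a)$ be the number of shared variables in $V(a)$.
With $z_+:=\max\{z,0\}$, define
\begin{align*}
L(F)&:=\sum_{a\in F}(t_a-s_F(a))_+, & X(F)&:=\sum_{a\in F}(s_F(a)-t_a)_++\sum_{i\in V(F)}(\deg_F(i)-2)_+,\\
T(F)&:=\sum_{a\in F}(t_a-2), & g(F)&:=\sum_{a\in F}k_a-|F|-|V(F)|.
\end{align*}
Thus $L$ counts missing incidences, $X$ counts surplus incidences, and $g$ is the number of edges of $\Gamma(F)$ minus its number of vertices.
Counting edges from both sides gives
\begin{equation}\label{eq:phi}
\phi(F):=2|V(F)|-\sum_{a\in F}(2k_a-t_a)=L(F)-X(F)=T(F)-2g(F).
\end{equation}
All five quantities are additive over the components of $\Gamma(F)$, and $L(A\cup B)\le L(A)+L(B)$.

For a set $S$ of variables, $F$ is \emph{$S$-supported} if every $a\in F$ has at least $t_a$ variables in $V(a)$ that are shared in $F$ or belong to $S$.
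In that case $L(F)\le|S|$, because a private variable belongs to only one constraint of $F$.
Unions of $S$-supported sets are $S$-supported, so each $F$ has a largest $S$-supported subset $F^S$.
The next lemma is the usual elimination argument~\cite{bgmt}.
In this section, $\E$ without a subscript refers to uniformly distributed variables.

\begin{lemma}\label{lem:elim}
If $h$ is a function of $\bm x_S$, then $\E[h\rho_F]=\E[h\rho_{F^S}]$.
\end{lemma}
\begin{proof}
If $F\ne F^S$, some $a\in F$ has at most $t_a-1$ variables that are shared or in $S$, and this $a$ is not in $F^S$.
Its other variables occur in no other factor, and averaging $\rho_a$ over them gives $1$.
Delete $a$ and repeat.
\end{proof}

\subsection{A condition for Sherali--Adams solutions}
The constructions in~\cite{bgmt}, \cite{kmow} use sets of constraints of bounded size.
We bound their treewidth instead, which avoids a logarithmic loss.

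\begin{lemma}\label{lem:sa}
Let $d\ge k$ and $W\ge50d$. Assume that
\begin{equation}\label{eq:A}
X(F)\le2L(F)-3\qquad\text{for every non-empty $F$ with }\tw(F)\le W.
\end{equation}
Then $\SA_d$ has a solution in which $b_{\{i\}}$ is uniform for all $i\notin K$.
If the local functions are linear, this solution satisfies $\pE[p^2]\ge0$ for all $p$ of degree at most $d/3$.
\end{lemma}
\begin{proof}
Form a list of sets of residual constraints, beginning with the empty set and all singletons.
As long as possible, append a new set $F$ that has $L(F)\le d$ and is contained in the union of two listed sets.
Call the sets in the final list \emph{narrow}.
All of them have $L\le d$.

We show by induction along the list that narrow sets have treewidth at most $40d$.
This is clear for the initial sets.
Let $F$ be an appended set, and assume the bound for all earlier sets.
Define
\begin{equation*}
\psi(A,B):=|V(A)\cap V(B\setminus A)|.
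\end{equation*}
This quantity is monotone and subadditive in $B$.

\emph{Step 1: $\psi(A,B)\le5d$ for all $A,B$ listed before $F$.}
Fix $A$ and use induction on the position of $B$.
If $|B|\le1$, then $\psi(A,B)\le k$.
Otherwise $B$ is covered by two earlier sets, so $\psi(A,B)\le10d$.
Deleting the variables counted by $\psi(A,B)$ separates $A$ from $B\setminus A$.
Hence $\tw(A\cup B)\le40d+10d\le W$, and~\eqref{eq:A} gives $X(A\cup B)\le4d$.

Now consider the variables counted by $\psi(A,B)$.
Each one that is shared in $A$ has degree at least $3$ in $\Gamma(A\cup B)$.
If $p_a$ of them are private in $A$ and belong to $a\in A$, then
$(s_{A\cup B}(a)-t_a)_+\ge p_a-(t_a-s_A(a))_+$.
Summing gives $X(A\cup B)\ge\psi(A,B)-L(A)$, and so $\psi(A,B)\le5d$.

\emph{Step 2: balanced separators of $\Gamma(F)$.}
Let $Y$ be any set of $30d+1$ vertices of $\Gamma(F)$.
Assign each vertex of $Y$ to a constraint of $F$ equal or adjacent to it.
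Let $A$ be the first listed set whose constraints receive more than $10d$ vertices; it exists because $F$ receives all of them.
A single constraint receives at most $k+1$ vertices, so $A$ is covered by two earlier sets and receives at most $20d$.
In particular $A$ precedes $F$.
The set $F\setminus A$ also receives at most $20d$ vertices.

Let $Q:=V(A)\cap V(F\setminus A)$.
Since $F$ is covered by two earlier sets, Step~1 gives $|Q|\le10d$.
No component of $\Gamma(F)-Q$ meets both $A$ and $F\setminus A$.
Every vertex of $Y\setminus Q$ lies in the component of the constraint to which it was assigned.
Hence each component contains at most $20d$ vertices of $Y$.

These separators give $\tw(F)\le40d$ by the standard recursion~\cite{rs}.
To decompose a subgraph so that a prescribed set $Y$ of at most $30d+1$ vertices lies in one bag, use a single bag if there are at most $40d+1$ vertices.
Otherwise enlarge $Y$ to size $30d+1$, take a separator $Q$ of the subgraph as above, and create the bag $Y\cup Q$.
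For each component $Z$ left by $Q$, recurse on the smaller graph on $Z\cup Q$ with the prescribed set $(Y\cap Z)\cup Q$.
This completes the induction.

\emph{Step 3: the solution.}
For $|S|\le d$, the union of two $S$-supported narrow sets has $L\le|S|$ and is therefore narrow.
Hence there is a largest $S$-supported narrow set $F_S$.
Put
\begin{equation*}
b_S(\bm z):=\E[\mathbb I\{\bm x_S=\bm z\}\rho_{F_S}].
\end{equation*}
Let $S\subseteq S'$.
Then $F_S\subseteq F_{S'}$, and $(F_{S'})^S$ is narrow because it is a subset of a narrow set and has $L\le d$.
So $(F_{S'})^S=F_S$, and Lemma~\ref{lem:elim} shows that $b_S$ is the marginal of $b_{S'}$.
By~\eqref{eq:A} and the treewidth bound, every non-empty narrow set has $L\ge2$.
Thus $F_S=\emptyset$ for $|S|\le1$, which shows that all $b_S$ have total mass $1$ and that each $b_{\{i\}}$ is uniform.
Finally, $a\in F_{V(a)}$, so constraint $a$ is satisfied.

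In the linear case we use the argument of~\cite{grigoriev}, \cite{schoenebeck}.
Each $b_S$ is uniform on an affine subspace through $\bm x^*_S$.
Fix a non-trivial additive character $\chi$ of $\Fq$, and let $\chi_\lambda(\bm x):=\chi(\lambda\cdot(\bm x-\bm x^*))$.
Then $\pE[\chi_\lambda]$ is $1$ if $\lambda\cdot(\bm x-\bm x^*)=0$ almost surely under $b_{\supp\lambda}$, and it is $0$ otherwise.
On vectors of weight at most $d/3$, the relation $\pE[\chi_{\lambda-\lambda'}]=1$ is an equivalence relation, since any three supports fit into one set $S$.
The matrix $(\pE[\chi_\lambda\overline{\chi_{\lambda'}}])$ is therefore a direct sum of all-ones blocks, and is positive semidefinite.
\end{proof}

\subsection{A condition for sum-of-squares solutions}
The next proof follows the plan of~\cite{bck}, \cite{kmow}, which is to orthogonalize inside genuine local distributions.
We define closures by minimizing $\phi$ and measure their size by $T$, so that constraints of type $2$ are not counted.

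\begin{lemma}\label{lem:sos}
Let $d\ge k$, $\zeta\in(0,1]$ and $W\ge4d/\zeta$. Assume that
\begin{equation}\label{eq:B}
\phi(F)>1+\zeta T(F)\qquad\text{for every non-empty $F$ with }T(F)\le W.
\end{equation}
Then $\SOS_d$ has a solution in which $b_{\{i\}}$ is uniform for all $i\notin K$.
\end{lemma}
\begin{proof}
\emph{Step 1: closures.}
A \emph{region} is a pair $G=(Y,F)$ with $V(F)\subseteq Y\subseteq[n]\setminus K$.
It is \emph{small} if $T(F)\le W$.
Put $\phi(G):=2|Y|-\sum_{a\in F}(2k_a-t_a)\ge\phi(F)$.
Then
\begin{equation}\label{eq:mod}
\phi(G\cup G')+\phi(G\cap G')=\phi(G)+\phi(G').
\end{equation}
For $|S|\le d$, minimize $\phi$ over the small regions containing $S$.
A minimizer has $\phi\le2d$, and hence $T\le2d/\zeta\le W/2$ by~\eqref{eq:B}.
The union of two minimizers is therefore small, and it is a minimizer by~\eqref{eq:mod}.
Let $G_S=(Y_S,F_S)$ be the largest minimizer.
Every small region properly containing $G_S$ has strictly larger $\phi$.
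By~\eqref{eq:B}, $G_\emptyset$ is empty.

If $S\subseteq Y_{S'}$, then $\phi(G_S\cap G_{S'})\ge\phi(G_S)$.
By~\eqref{eq:mod}, $\phi(G_S\cup G_{S'})\le\phi(G_{S'})$, and so $G_S\subseteq G_{S'}$.

\emph{Step 2: averaging lowers the degree.}
Let $G_S\subseteq G_{S'}$, and let $h$ be a function of $\bm x_J$ with $J\subseteq Y_{S'}$.
Let $\Pi h$ be the average of $h\rho_{F_{S'}\setminus F_S}$ over the variables in $Y_{S'}\setminus Y_S$.
We claim that
\begin{equation}\label{eq:deg}
\Pi1=1,\qquad\text{and}\qquad\deg\Pi h<|J|\ \text{ if }J\not\subseteq Y_S.
\end{equation}
By Fourier expansion, $\rho_a=1+\sum_I\rho_{a,I}$, where $I\subseteq V(a)$, $|I|\ge t_a$, and $\rho_{a,I}$ is a function of $\bm x_I$ with mean zero in each of its variables.
Expand the product.
The term $1$ contributes a function of $\bm x_{J\cap Y_S}$.
Any other term is given by a non-empty $F\subseteq F_{S'}\setminus F_S$ and sets $(I_a)_{a\in F}$.
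It contributes zero if some variable outside $Y_S\cup J$ lies in exactly one $I_a$.
Otherwise, with $e_0:=\sum_{a\in F}|I_a\cap Y_S|$,
\begin{equation*}
2|V(F)\setminus Y_S|\le2\sum_{a\in F}(k_a-|I_a|)+\sum_{a\in F}|I_a|-e_0+|J\setminus Y_S|.
\end{equation*}
Since $|I_a|\ge t_a$, it follows that
\begin{equation*}
0<\phi\bigl((Y_S\cup V(F),F_S\cup F)\bigr)-\phi(G_S)\le|J\setminus Y_S|-e_0.
\end{equation*}
This is impossible for $J=\emptyset$.
In general, the contribution depends on at most $|J\cap Y_S|+e_0<|J|$ variables.
This proves~\eqref{eq:deg}.

\emph{Step 3: the solution.}
Let $\nu_S$ be the measure on $[q]^{Y_S}$ with density $\rho_{F_S}$.
Since $\Pi1=1$, it is the marginal of $\nu_{S'}$ whenever $S\subseteq Y_{S'}$.
Taking $S=\emptyset$ shows that all these measures have mass $1$.
Let $b_S$ be the marginal of $\nu_S$ on $S$.
The $b_S$ are consistent, and $\pE$ agrees with $\E_{\nu_S}$ on polynomials of degree at most $d$ in the variables $Y_S$.
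We have $a\in F_{V(a)}$, since otherwise adding $a$ would keep the region small and decrease $\phi$.
So all constraints are satisfied.
An $\{i\}$-supported subset of $F_{\{i\}}$ has $\phi\le L\le1$ and is empty by~\eqref{eq:B}.
Hence $b_{\{i\}}$ is uniform by Lemma~\ref{lem:elim}.

\emph{Step 4: positivity.}
Let $|S|\le d/2$ and let $h$ be a function of $\bm x_S$.
Obtain $h^\perp$ by subtracting from $h$ a polynomial of degree less than $|S|$ in the variables $Y_S$, chosen so that $h^\perp$ is orthogonal in $L^2(\nu_S)$ to all such polynomials.
For $S=\emptyset$, put $h^\perp:=h$.
Let $h'$ be a function of $\bm x_J$, where $|J|\le|S|$ and $J\not\subseteq Y_S$.
Applying~\eqref{eq:deg} with $S'=S\cup J$ gives
\begin{equation*}
\pE[h^\perp h']=\E_{\nu_{S'}}[h^\perp h']=\E_{\nu_S}[h^\perp\,\Pi h']=0.
\end{equation*}
In particular, $h^\perp$ is $\pE$-orthogonal to every polynomial of degree less than $|S|$, in any variables.

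Consider two such functions $h_1^\perp,h_2^\perp$, with sets $S_1,S_2$.
They are $\pE$-orthogonal if $|S_1|\ne|S_2|$.
If $|S_1|=|S_2|$, then $\pE[h_1^\perp h_2^\perp]=\pE[h_1^\perp h_2]=\pE[h_1h_2^\perp]$.
This vanishes unless $S_2\subseteq Y_{S_1}$ and $S_1\subseteq Y_{S_2}$, in which case $G_{S_1}=G_{S_2}$.
By induction on the degree, every $p$ of degree at most $d/2$ is a sum of functions $h^\perp$.
Group them by the pair $(|S|,G_S)$ to get $p=\sum_jp_j$.
Then $\pE[p^2]=\sum_j\pE[p_j^2]$, and each summand is the expectation of a square under some $\nu_S$.
\end{proof}

\subsection{Residual graphs of random instances}
Conditions~\eqref{eq:A} and~\eqref{eq:B} need not hold for $K=\cl(U)$, but they hold for a slightly larger set.
From now on, put
\begin{equation*}
D:=\frac{u^2}{n},\qquad\kappa:=\frac{r-1}{r-2},\qquad\sigma:=\frac{\sqrt\eta}{2r},\qquad\bar u:=\lfloor(1-\sigma)\kappa u\rfloor.
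\end{equation*}
We will use the identities
\begin{equation}\label{eq:id}
\muc(k-r+1)\binom{k}{r-1}\kappa^{r-1}=\frac1{r-2},\qquad\muc(k-r+2)(k-r+1)\binom{k}{r-2}\kappa^{r-2}=1.
\end{equation}

\begin{theorem}\label{thm:graph}
Assume~\eqref{eq:par}.
There are $c_1=c_1(k,r)>0$ and $c_2=c_2(k,r,\eta)>0$ such that, with probability $1-e^{-\Omega(u)}$, each of the following holds for some closed $K\supseteq U$ with $|K|\le\bar u$:
\begin{enumerate}
\item[(i)] condition~\eqref{eq:A} with $W=\lfloor c_1\eta^{3/2}D\rfloor$;
\item[(ii)] condition~\eqref{eq:B} with $W=\lfloor c_2D\rfloor$ and $\zeta=1/\log(n/u)$.
\end{enumerate}
\end{theorem}

Since $\bar u-u<u/(r-2)$ and $D\to\infty$, Theorem~\ref{thm:sa} follows from part~(i) and Lemma~\ref{lem:sa}, and Theorem~\ref{thm:sos} follows from part~(ii) and Lemma~\ref{lem:sos}.
Theorem~\ref{thm:graph} is proved in the next two sections.

\section{Evolution of the peeling algorithm with pinning}
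\subsection{The size of the closure}
We need a form of the peeling estimate of~\cite{mkwy} with explicit dependence on $\eta$.
The proof exposes one variable at a time, as in~\cite{jltv}.

\begin{lemma}\label{lem:peel}
Assume~\eqref{eq:par}, and let $U'\subseteq[n]$ be deterministic.
\begin{enumerate}
\item[(i)] If $|U'|\le(1+\eta/(4r))u$, then $\Pr(|\cl(U')|>\bar u)\le e^{-\Omega(u)}$, uniformly in $U'$.
\item[(ii)] If $|U'|=(1-o(1))u$, then with high probability $|\cl(U')|\ge(1-\sqrt\eta)\kappa u$ and only $O(u)$ constraints lie inside $\cl(U')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Initially the variables of $U'$ are marked.
At each step, process a marked unprocessed variable; if there is none, first mark the least unprocessed variable.
Processing a variable reveals which constraints contain it.
A constraint \emph{fires} when $r-1$ of its variables have been processed, and then all its variables are revealed and marked.
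At the first time when all marked variables are processed, they form $\cl(U')$.

Given the past, the unrevealed variables of the unfired constraints form independent uniform subsets of the unprocessed variables.
So the numbers of processed variables in these constraints evolve exactly as under a deterministic order.
The number $R_t$ of constraints fired in $t$ steps is therefore binomial with parameters $m$ and $\Pr(|\partial(a)\cap[t]|\ge r-1)$.
For $t=\lfloor y\kappa u\rfloor$ with $y\in[0,1]$, \eqref{eq:id} gives
\begin{equation}\label{eq:drift}
u+(k-r+1)\E[R_t]-t=\frac{\theta(y)-\eta y^{r-1}}{r-2}\,u+o(u),
\end{equation}
where
\begin{equation*}
\theta(y):=y^{r-1}-(r-1)y+r-2=(1-y)^2\sum_{j=0}^{r-3}(r-2-j)y^j.
\end{equation*}
In particular, $(1-y)^2\le\theta(y)\le r^2(1-y)^2/2$.

For $y=1-\sigma$ we have $\theta(y)\le\eta/8$ and $y^{r-1}\ge1/2$, so~\eqref{eq:drift} is at most $-3\eta u/(8r)+o(u)$.
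The event $|\cl(U')|>\bar u$ implies $|U'|+(k-r+1)R_{\bar u}\ge\bar u$.
It thus requires $R_{\bar u}$ to exceed its mean, which is $\Theta(u)$, by $\Omega(u)$.
The Chernoff bound proves~(i).

For $y\le1-\sqrt\eta$ we have $\theta(y)\ge\eta$, so~\eqref{eq:drift} is positive and $\Omega(u)$, uniformly in $y$.
By concentration and monotonicity in $t$, with high probability $R_t=\E[R_t]+o(u)$ for all $t\le\kappa u$.
While $O(u)$ variables are marked, a firing constraint marks $k-r+1$ new variables with conditional probability $1-O(u/n)$.
So with high probability all but $o(u)$ of these firings do so.
Then more than $t$ variables are marked after $t$ steps, for all $t\le(1-\sqrt\eta)\kappa u$.
Finally, if $|\cl(U')|\le\bar u$, at most $R_{\bar u}$ constraints lie inside $\cl(U')$.
This proves~(ii).
\end{proof}

\subsection{Pinning forbidden patterns}
We remove unwanted subgraphs by adding their variables to $K$.
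This restarts the peeling, lowers the types of other constraints, and may create new unwanted subgraphs.
The next lemma controls the whole cascade.

\begin{definition}[Pattern]
A \emph{pattern} $P$ is a non-empty set $F\subseteq[m]$ together with a $k$-tuple over $[n]\cup\{*\}$ for each $a\in F$.
Each tuple has at most $r-2$ stars, and its other entries are distinct.
The pattern \emph{occurs over} $K$ if these tuples arise from those of the instance by replacing the elements of $K$ with stars.
\end{definition}

For a pattern, $V(a)$ is the set of unstarred entries and $t_a$ is $r$ minus the number of stars.
This defines $V(P)$, $\Gamma(P)$ and the parameters $\tw,L,X,T,g,\phi$.
With $(n)_k:=n(n-1)\dotsm(n-k+1)$, the \emph{weight} of $P$ is
\begin{equation*}
w(P):=\prod_{a\in F}\frac{e^{\sigma/2}\,\bar u^{\,r-t_a}}{(n)_k}.
\end{equation*}

\begin{lemma}\label{lem:pin}
Assume~\eqref{eq:par}, and let $\mathcal B$ be a family of patterns of total weight $Z=o(u)$.
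With probability $1-e^{-\Omega(u)}$, there is a closed $K\supseteq U$ with $|K|\le\bar u$ over which no member of $\mathcal B$ occurs.
\end{lemma}
\begin{proof}
Put $K_0:=\cl(U)$.
As long as some $P_i\in\mathcal B$ occurs over $K_{i-1}$, put $K_i:=\cl(K_{i-1}\cup V(P_i))$.
The constraints of $P_i$ lie inside $K_i$, so the patterns have disjoint constraint sets and the process ends.
By Lemma~\ref{lem:peel}, it remains to bound the probability that $|K_{j-1}|\le\bar u<|K_j|$ for some $j\ge1$.

Fix a candidate for the \emph{unordered} set $\{P_1,\dotsc,P_{j-1}\}$ and a candidate for $P_j$, with disjoint constraint sets whose union is $F$.
Let $\cl'$ denote closure in the instance with the constraints of $F$ deleted, and put
\begin{equation*}
K':=\cl'\Bigl(U\cup\bigcup_{i<j}V(P_i)\Bigr),\qquad K'':=\cl'\Bigl(U\cup\bigcup_{i\le j}V(P_i)\Bigr).
\end{equation*}
These sets are independent of the tuples of $F$.

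Suppose that the process produces these patterns, in some order with $P_j$ last.
We claim that $K_i':=\cl'(U\cup V(P_1)\cup\dotsb\cup V(P_i))$ equals $K_i$ for $0\le i\le j$.
Clearly $K_i'\subseteq K_i$, so it suffices to show that $K_i'$ is closed.
A constraint of $P_{i'}$ with $i'\le i$ lies inside $K_{i'-1}\cup V(P_{i'})$, which is contained in $K_i'$ by induction.
A constraint of $P_{i'}$ with $i'>i$ has at most $r-2$ variables in $K_{i'-1}\supseteq K_i'$.
This proves the claim.

Consequently $|K'|\le\bar u<|K''|$, and the tuples of $F$ have the prescribed unstarred entries, with all starred entries in $K'$.
This event does not refer to the order.
By independence, its probability is at most
\begin{equation*}
\Pr(|K''|>\bar u)\,e^{-\sigma|F|/2}\prod_{i\le j}w(P_i).
\end{equation*}
If $k|F|\le\eta u/(4r)$, the first factor is $e^{-\Omega(u)}$ by Lemma~\ref{lem:peel}.
Otherwise the second factor is $e^{-\Omega(u)}$.
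The sum over all candidates is at most $e^{-\Omega(u)}Z\prod_{P\in\mathcal B}(1+w(P))\le e^{-\Omega(u)}Ze^Z=e^{-\Omega(u)}$.
\end{proof}

\section{Weights of patterns of small treewidth}
In this section, the proof of Theorem~\ref{thm:graph} is completed.
Multigraphs may have loops, and their treewidth is that of the underlying simple graph.

\begin{lemma}\label{lem:count}
There is an absolute constant $C_0$ such that, for integers $v,W\ge1$ and $g\ge0$, at most $v!\,C_0^{v+g}W^g$ multigraphs on $[v]$ have $v+g$ edges and treewidth at most $W$.
\end{lemma}
\begin{proof}
We may assume $W\le v$.
In a rooted tree decomposition, call a vertex \emph{new} in the highest bag containing it.
By inserting bags, we obtain a decomposition of width at most $W$ in which each bag has at most two children and at most one new vertex.
Repeatedly cut off a minimal rooted subtree with at least $W$ new vertices; it has at most $2W-1$ of them.
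Merge each piece, and the remainder if there is one, into a single bag.
The result has $p\le2v/W$ bags, each of size at most $3W$.

There are $2^{O(v)}$ choices for $p$ and the rooted tree.
There are at most $p^v\le v!\,(2e/W)^v$ choices for the bags in which the vertices are new.
There are at most $2^{3Wp}\le2^{6v}$ choices for the subsets that the bags inherit from their parents.
Finally, the edges form a multiset of $v+g$ elements among at most $18vW$ pairs, which leaves at most $(19eW)^{v+g}$ choices.
The product of these bounds has the stated form.
\end{proof}

\begin{lemma}\label{lem:weight}
Assume~\eqref{eq:par}.
There is $C_1=C_1(k,r)\ge1$ such that the following holds for large $n$ and all integers $g,L\ge0$, $W\ge1$ and $\phi$.
The connected patterns with parameters $g,L,\phi$ and treewidth at most $W$ have total weight at most
\begin{equation*}
\Bigl(\frac{C_1}{\sigma}\Bigr)^{3g+2L+1}\Bigl(\frac WD\Bigr)^g\Bigl(\frac nu\Bigr)^\phi.
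\end{equation*}
\end{lemma}
\begin{proof}
Delete the private variables from $\Gamma(P)$.
The resulting graph $H$ is connected and has $g$ more edges than vertices.
Call a constraint \emph{plain} if its type and its degree in $H$ are both $2$.
The \emph{kernel vertices} are the non-plain constraints and the variables of degree at least $3$.
If there are none, $H$ is a cycle, and we declare one constraint a kernel vertex.
Suppressing all other vertices gives a multigraph, the \emph{kernel}, with $v$ vertices, $v+g$ edges and treewidth at most $W$.

Let $v_1,v_2,v_3$ count the kernel vertices of degree $1$, $2$ and at least $3$.
Apart from the declared vertex, each kernel vertex of degree at most $2$ contributes to $L$.
Also $v_3-v_1\le2g$, by the degree sum.
Hence
\begin{equation}\label{eq:kernel}
v+g\le3g+2v_1+v_2\le3g+2L+1.
\end{equation}

We describe a pattern by the following choices.
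First choose a kernel on $[v]$, and declare each of its vertices to be a variable or a constraint of some type, in at most $r^v$ ways.
Next choose the number of plain constraints inside each kernel edge; this determines the shape of $H$.
Finally name the vertices of $H$ and fill in the tuples.
Each pattern is obtained at least $v!$ times, since its kernel vertices can be numbered arbitrarily.

Each variable of $H$ has at most $n$ names.
For a constraint of type $t$ and degree $s$ in $H$, we choose its name, the positions of its stars, the positions of its $s$ shared variables, and its private variables.
Including its weight, it contributes at most
\begin{equation*}
m\binom{k}{r-t}(k-r+t)_s\,n^{k-r+t-s}\,\frac{e^{\sigma/2}\bar u^{\,r-t}}{(n)_k}=n^{1-s}\Bigl(\frac nu\Bigr)^{t-2}\gamma_{t,s},
\end{equation*}
where
\begin{equation*}
\gamma_{t,s}=(1+o(1))\,e^{\sigma/2}\mu\binom{k}{r-t}(k-r+t)_s\bigl((1-\sigma)\kappa\bigr)^{r-t}.
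\end{equation*}
By~\eqref{eq:phi}, the powers of $n$ and $u$ multiply to $n^{-g}(n/u)^T=D^{-g}(n/u)^\phi$.
Every $\gamma_{t,s}$ is bounded in terms of $k$ and $r$.
For plain constraints, \eqref{eq:id} gives
\begin{equation*}
\gamma_{2,2}=(1+o(1))\,e^{\sigma/2}(1-\eta)(1-\sigma)^{r-2}\le e^{-\sigma/2}.
\end{equation*}
Summing over its length, each kernel edge thus contributes at most $\sum_{j\ge0}e^{-j\sigma/2}\le3/\sigma$.
By Lemma~\ref{lem:count}, the total for a given $v$ is at most $(O(1)/\sigma)^{v+g}(W/D)^g(n/u)^\phi$.
Summing over $v$ subject to~\eqref{eq:kernel} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Since $u=\omega(\sqrt n)$, we have $n/u=o(u)$.
In each part we apply Lemma~\ref{lem:pin} to a family of total weight $O(n/u)$.

(i) Choose $c_1$ so that $(C_1/\sigma)^3W/D\le1/2$; this is possible with $c_1$ independent of $\eta$, because $\sigma^3=\eta^{3/2}/(2r)^3$.
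Let $\mathcal B$ consist of the connected patterns with $\tw\le W$ and $X\ge2L-2$.
They have $\phi\le\min\{L,2-L\}\le1$.
Hence $2g=T-\phi\ge-1$, that is, $g\ge0$.
As $n/u\to\infty$, Lemma~\ref{lem:weight} gives
\begin{equation*}
Z\le2\sum_{g\ge0}2^{-g}\sum_{L\ge0}\Bigl(\frac{C_1}\sigma\Bigr)^{2L+1}\Bigl(\frac nu\Bigr)^{\min\{L,2-L\}}=O(n/u).
\end{equation*}
If no member of $\mathcal B$ occurs over $K$, then~\eqref{eq:A} holds for connected sets, and by additivity for all non-empty sets.

(ii) Let $\mathcal B$ consist of the connected patterns with $\tw\le W$ and $\phi\le1+\zeta T$ in which every constraint has at least two shared variables.
They have $g\ge0$ and $L\le T$.
For large $n$ we have $\zeta\le1/2$, so $T=\phi+2g$ gives $T\le4g+2$.
Since $(n/u)^\zeta=e$, Lemma~\ref{lem:weight} gives
\begin{equation*}
Z\le\frac{2n}u\sum_{g\ge0}(4g+3)\Bigl(\frac{C_1}\sigma\Bigr)^{11g+5}c_2^g\,e^{4g+2}=O(n/u)
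\end{equation*}
for sufficiently small $c_2$.

Suppose that no member of $\mathcal B$ occurs over $K$, and let $F$ be a minimal set violating~\eqref{eq:B}.
By additivity it is connected.
It is not a singleton, since singletons have $\phi=T+2$.
For $a\in F$, \eqref{eq:phi} gives
\begin{equation*}
\phi(F\setminus\{a\})=\phi(F)+2s_F(a)-t_a.
\end{equation*}
If $s_F(a)\le1$, then $F\setminus\{a\}$ also violates~\eqref{eq:B}.
So $s_F(a)\ge2$ for all $a\in F$.
Minimality also gives $\phi(F)>-2k$, and hence $g(F)\le W/2+k$.
Deleting $g(F)+1$ edges turns $\Gamma(F)$ into a tree, so $\tw(F)\le g(F)+2\le W$ for large $n$.
Thus $F$ gives a member of $\mathcal B$ that occurs over $K$, a contradiction.
\end{proof}

\section{Linear derivations of small width}
In this section, Theorem~\ref{thm:up} is proved.

\subsection{Random sparse equations}
\begin{definition}[Derivation]
Let $\Lambda\subseteq\Fq^N$.
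The vectors \emph{derivable from $\Lambda$ in width $d$} form the smallest set that contains $\Lambda\cup\{0\}$ and contains all linear combinations of any two members $\lambda,\lambda'$ with $|\supp\lambda\cup\supp\lambda'|\le d$.
\end{definition}

The next proof uses Kikuchi graphs~\cite{wem}, with equations of odd weight paired as in~\cite{gkm}.
The polynomial method was applied to these graphs by Bandeira et al.~\cite{moore} to prove the hypergraph Moore bound.
We use it through a count of basis monomials due to Pabbaraju~\cite{pabbaraju}.

\begin{lemma}\label{lem:width}
For $s\ge3$ there is $C_2=C_2(s,q)$ with the following property.
Let $N\to\infty$, $2s\le\ell=o(N)$ and $M\ge C_2N^{s/2}/\ell^{s/2-1}$.
Let $\lambda_1,\dotsc,\lambda_M\in\Fq^N$ be independent, each with a uniformly distributed support of size $s$.
With high probability, there is a set of $\Omega(N)$ coordinates in which every pair is the support of a vector derivable from $\lambda_1,\dotsc,\lambda_M$ in width $4\ell$.
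\end{lemma}
\begin{proof}
We may assume $M=\lceil C_2N^{s/2}/\ell^{s/2-1}\rceil$.
We call the $\lambda_j$ rows, and all derivations have width $4\ell$.
The first two steps show that with high probability
\begin{equation}\label{eq:red}
\text{every set $J$ of at least $M/2$ rows contains a row derivable from the other rows of $J$.}
\end{equation}

\emph{Step 1: many groups of rows act on a typical state.}
A \emph{state} is a vector in $\Fq^N$ of weight exactly $\ell$.
A \emph{move} is a vector $\lambda$ of even weight $2h\le2s$, with a distinguished half of its support.
It is \emph{active} at a state $z$ if $z$ agrees with $\lambda$ on that half and vanishes on the other half.
Then $z-\lambda$ is a state.
The fraction of states at which a move is active is
\begin{equation*}
\frac{(\ell)_h(N-\ell)_h}{(N)_{2h}(q-1)^h}=\Omega\bigl((\ell/N)^h\bigr).
\end{equation*}
Order the support of each row uniformly at random.
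We divide $J$ into groups, each with its own moves.

If $s$ is even, each row forms a group and is its only move, with the first half of its support distinguished.
The average number of groups with an active move at a state is then $\Omega(C_2\ell)$.

If $s$ is odd, call the first coordinate of a row its \emph{head} and the next $(s-1)/2$ coordinates its \emph{front}.
Scale each row to have entry $1$ at its head, and group the rows by head.
Two rows of a group whose supports meet only in the head give one move, their difference, with the two fronts distinguished.
Since $M/N\to\infty$, convexity gives at least $(1-o(1))M^2/(8N)$ pairs in $J$ with equal heads.
Among all $M$ rows, the expected number of pairs with equal heads and a further common coordinate is $O(M^2/N^2)$.
So with high probability every $J$ has at least $M^2/(10N)$ moves, and on average $\Omega(C_2^2\ell)$ of them are active at a state.

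At a state $z$, the number of active moves exceeds the number of groups with an active move by at most the number of ordered triples of distinct rows with equal heads and with fronts inside $\supp z$.
Among all $M$ rows, the expected number of these triples is
\begin{equation*}
O\bigl(M^3N^{-2}(\ell/N)^{3(s-1)/2}\bigr)=O\bigl(\ell\sqrt{\ell/N}\bigr)=o(\ell).
\end{equation*}
By Markov's inequality, their average number over the states is $o(\ell)$ with high probability.

For large $C_2$ and either parity, we conclude that with high probability, for every $J$, the average number of groups with an active move at a state exceeds $2q\ell$.

\emph{Step 2: a closed walk gives a derivation.}
Join $z$ to $z-\lambda$ by an edge for each move $\lambda$ active at $z$.
Traversing an edge in either direction adds a formal combination of at most two rows.
Suppose that these formal combinations sum to zero along every closed walk.
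On each component $A$, choose $z_0\in A$.
Summing along paths from $z_0$ defines a map $\xi\colon A\to\Fq^J$ with $z=z_0+\sum_j\xi_j(z)\lambda_j$.
An edge of a group changes only the coordinates of $\xi$ in that group.

All states have the same weight, so the indicator of $z'\in A$ is $\prod_{i\in\supp z'}(1-(z_i-z_i')^{q-1})$.
This is a polynomial in $\xi$ over $\Fq$ of total degree at most $q\ell$.
Hence the space of functions $A\to\Fq$ has a basis of $|A|$ monomials in $\xi$, each involving at most $q\ell$ groups.
Let $n_\alpha$ be the number of states of $A$ incident with an edge of the group $\alpha$.
The functions that are constant across these edges form a space of dimension at most $|A|-n_\alpha/2$.
It contains all monomials not involving $\alpha$, so at least $n_\alpha/2$ basis monomials involve $\alpha$.
Thus $\sum_\alpha n_\alpha\le2q\ell|A|$ for every component, contradicting Step~1.

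So there is a closed walk $z_0,z_1,\dotsc,z_0$ on which some row $\lambda_j$ has non-zero total coefficient.
Add up the rows in the order and with the coefficients used by the walk, skipping every use of $\lambda_j$.
Each partial sum is some $z_i-z_0$ plus multiples of $\lambda_j$ and of at most one other row.
Together with the next row, it involves at most $2\ell+3s\le4\ell$ coordinates.
The final sum is a non-zero multiple of $\lambda_j$.
This proves~\eqref{eq:red}.

\emph{Step 3: many supports are derivable.}
Let $p$ be the fraction of $s$-sets that are supports of derivable vectors.
Put the rows in an independent uniformly random order, and let $t:=\lfloor M/4\rfloor$.
Let $\mathcal E$ be the event that each of the last $t$ rows is derivable from the rows before it.
Under~\eqref{eq:red}, any set of rows has fewer than $M/2$ members that are not derivable from its other members.
Choosing the order backwards thus shows that $\mathcal E$ has probability at least $3^{-t}$, given any rows satisfying~\eqref{eq:red}.
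On the other hand, fixing the order and exposing the independent rows forwards gives $\Pr(\mathcal E,\ p\le1/4)\le4^{-t}$.
So the probability that~\eqref{eq:red} holds and $p\le1/4$ is at most $(3/4)^t=o(1)$.

If $p>1/4$, some $(s-1)$-set $I$ has at least $(N-s+1)/4$ extensions $I\cup\{i\}$ that are supports of derivable vectors.
Choose one vector for each extension.
At least a fraction $q^{1-s}$ of them agree on $I$, and their pairwise differences have the required supports.
\end{proof}

\subsection{Contracting the nearly critical components}
\begin{proof}[Proof of Theorem~\ref{thm:up}]
Call $\lambda\in\Fq^n$ \emph{valid} if it has weight at most $d$ and, in every solution of $\SA_d$, $\lambda\cdot(\bm x-\bm x^*)=0$ almost surely under $b_{\supp\lambda}$.
Vectors derivable from valid vectors in width $d$ are valid.
In an MDS code of dimension $r-1$, any $r$ coordinates satisfy a non-trivial linear relation and no $r-1$ coordinates do.
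So each $r$-subset of each $\partial(a)$ is the support of a valid vector.
In particular, the fixed variables form a closed set.

In both cases $m=\omega(n)$.
For a constant $\epsilon>0$, a given set of size between $\epsilon n$ and $(1-\epsilon)n$ is closed with probability $e^{-\Omega(m)}$.
By a union bound over $2^n$ sets, with high probability there is no such closed set.
It therefore suffices to fix $\Omega(n)$ variables.

Call two variables \emph{tied} if they are equal or form the support of a valid vector.
This is an equivalence relation, and a variable tied to a fixed one is fixed.
Let $U':=[u-\lfloor\sqrt u\rfloor]$.
We will show that, with only $U'$ known, there is with high probability a set of $\Omega(n)$ pairwise tied variables outside $U'$.
By symmetry, $U\setminus U'$ may be regarded as a random subset of $[n]\setminus U'$ chosen after the instance.
It meets that set with high probability, which finishes the proof.

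In case~(ii), take the valid vector that each constraint gives on its first $r$ variables.
Lemma~\ref{lem:width} with $s=r$, $N=n$ and $\ell=\lfloor d/4\rfloor$ gives the tied set.

Consider case~(i).
The constants $c_3,c_4,\dotsc$ below are positive and depend only on $k$ and $r$.
Let $K:=\cl(U')$, and condition on $K$ and on the constraints inside it.
The other tuples are then independent and uniform, subject to having at most $r-2$ entries in $K$.
By Lemma~\ref{lem:peel} and concentration, with high probability the number $m_t$ of residual constraints of type $t\in\{2,3\}$ is $(1+o(1))m\binom{k}{r-t}(|K|/n)^{r-t}$.
Put $p:=k-r+1$.
By~\eqref{eq:id} and $\eta\le1/2$,
\begin{equation*}
\frac{p(p+1)m_2}{n}\ge(1-\eta)(1-\sqrt\eta)^{r-2}-o(1)\ge1-r\sqrt\eta=:\beta,\qquad m_3\ge c_3\frac{n^2}u.
\end{equation*}
Condition also on all entries that lie in $K$.
The remaining entries form independent uniform tuples of distinct elements of $[n]\setminus K$.
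The variables of $K$ are fixed, so any $t_a$ variables of $V(a)$ form the support of a valid vector.
In particular, the variables in a component of the hypergraph of type-$2$ constraints are pairwise tied.

We next find $N=\lfloor c_4\eta^{3/2}n\rfloor$ disjoint \emph{blocks} of equal size, each inside a component, that together cover at least $c_5\sqrt\eta\,n$ variables.
If $\beta<1/2$, then $\eta\ge1/(4r^2)$, and singletons suffice.
Otherwise keep $\lfloor\beta n/(p(p+1))\rfloor$ of the type-$2$ constraints.
Locally, this random $(p+1)$-uniform hypergraph converges in probability to the branching process in which each vertex produces $\mathrm{Poisson}(\beta/p)$ hyperedges with $p$ new vertices each.
By the formula for the total progeny~\cite{dwass}, the fraction of variables in components with $1+pj$ vertices converges in probability to
\begin{equation*}
\frac1{1+pj}\Pr\bigl(\mathrm{Poisson}(\beta(j+1/p))=j\bigr).
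\end{equation*}
For $1/\eta\le j\le2/\eta$, the Poisson mean is at least $j/2$ and differs from $j$ by at most $r\sqrt{2j}+1$.
By Stirling's formula, the fraction is then at least $c_6j^{-3/2}$.
Summing over $j$, with high probability at least $c_7\sqrt\eta\,n$ variables lie in components of size at least $\lceil1/\eta\rceil$.
Cutting these components into blocks of that size loses at most half of their variables, and gives the required blocks.

Choose a representative in each block.
Using only the type-$2$ constraints, choose a valid vector tying each other variable of the block to it.
With high probability, $M\ge c_8\eta^{3/2}n^2/u$ constraints of type $3$ have their first three variables outside $K$ in three distinct blocks.
Each of them gives a valid vector whose support consists of the three representatives.
Given the type-$2$ constraints and the indices of these $M$ constraints, the vectors are independent.
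Their supports are uniform because the blocks have equal size.
Moreover,
\begin{equation*}
\frac{N^3}{M^2}\le\frac{c_4^3}{c_8^2}\,\eta^{3/2}\frac{u^2}n.
\end{equation*}
Hence Lemma~\ref{lem:width} applies with $s=3$ and $\ell=\lceil C_2^2c_4^3c_8^{-2}\eta^{3/2}u^2/n\rceil$, which tends to infinity and is $o(N)$.
For large $C$ we have $d\ge4\ell$.
So $\Omega(N)$ representatives are pairwise tied, and $N=\Omega(n)$ because $\eta$ is a constant.
\end{proof}

\section{Conclusion and discussion}
For $u\in\omega(\sqrt n)\cap o(n)$ and local functions with MDS inverse image, the constant $\muc(k,r)$ of~\cite{mkwy} is the threshold of every Sherali--Adams relaxation of level $o(u^2/n)$.
For linear MDS functions, lowering the threshold by a constant fraction $\eta\le1/2$ costs level $\Theta(\eta^{3/2}u^2/n)$ in both hierarchies.
In both bounds, the exponent $3/2$ comes from the constraints of type $2$, which are at distance $\Theta(\sqrt\eta)$ from criticality.

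Three questions remain open.
The first is whether the factor $\log(n/u)$ in Theorem~\ref{thm:sos} can be removed for non-linear functions.
The second is whether Theorem~\ref{thm:up} extends to non-linear functions with MDS inverse image.
The third concerns $u=O(\sqrt n)$, where we have not determined the threshold constant of the cluster variation LP or of any fixed level.

\end{document}
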